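\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{ExampleDef}{Example}[section]
\newenvironment{example}{\begin{ExampleDef}\rm\small}{\hfill$\Box$\end{ExampleDef}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}

\begin{document}

\begin{center}
{\Large \bf Branching of Gradient Flow in ReLU Networks \par}
\vspace{2em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gradient flow is the standard model for training a ReLU network with small steps. On a finite data set it is a differential inclusion, and special initial points with several solutions are known. This leaves open whether random initialization removes the ambiguity, and hence whether training has a well-defined limit at step size zero.

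We answer this question for networks with one hidden layer and logistic loss, with both layers trained on linearly independent inputs:
\begin{itemize}
\item For at least three pairwise non-orthogonal inputs and width $m\ge3$, the flow is unique for almost every initialization if and only if the data are orthogonally separable.
\item If two inputs with the same label form an obtuse angle, a Gaussian initialization has at least $2^{cm}$ solutions with probability $1-Ce^{-cm}$. Two runs of stochastic gradient descent from the same initialization then stay apart, uniformly in the width, as the step size tends to zero.
\item On open sets of two-point data, the learning curve still depends on the batch size at infinite width and vanishing step size.
\end{itemize}
The cause is an attracting ReLU edge that becomes repelling when an output weight changes sign.
\end{abstract}

\section{Introduction}

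This paper examines whether gradient flow determines the training trajectory of a randomly initialized ReLU network. We consider data $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i=1,\dots,n$, with Gram matrix $G_{il}=x_i\cdot x_l$, and the network and loss
\begin{equation}
f(x)=\frac1m\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad
L=2\sum_{i=1}^n\log\bigl(1+e^{-y_if(x_i)}\bigr),
\end{equation}
where $\sigma(z)=\max(z,0)$. The factor $2$ only fixes the unit of time. \emph{Gaussian initialization} means that the neurons $\theta_j=(a_j,w_j)$ are independent standard normal vectors.

A \emph{gradient flow} is an absolutely continuous solution of $\dot\theta\in-m\,\partial L(\theta)$, where $\partial$ is the Clarke subdifferential \cite{Clarke}. The right-hand side is upper semicontinuous, has nonempty compact convex values and grows at most linearly. Solutions therefore exist for all times \cite{AC}. By Clarke's chain rule, every neuron $(a,w)$ satisfies for almost all times
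\begin{equation}
\dot a=\sum_i r_i\,\sigma(z_i),\qquad
\dot w=a\sum_i r_is_ix_i,\qquad
r_i=\frac{2y_i}{1+e^{y_if(x_i)}}.
\label{eq:flow}
\end{equation}
Here $z_i=w\cdot x_i$, with $s_i=1$ if $z_i>0$, $s_i=0$ if $z_i<0$, and $s_i\in[0,1]$ on the \emph{edge} $z_i=0$. Input $i$ is \emph{active} if $z_i>0$. The residuals always satisfy $0<y_ir_i<2$.

For sufficiently smooth models, stochastic gradient descent (SGD) converges to a unique flow as the step size vanishes, whatever the batch size. This flow has a deterministic limit at infinite width \cite{MMN,CB}. For ReLU networks, existence and uniqueness theory is available when the input distribution is regular enough to average out the edges \cite{EJRW,Woj}. On finite data, SGD is known to approach the \emph{set} of gradient flows \cite{BHS}. That set can have several elements when a neuron is initialized exactly on an edge \cite[Appendix B]{EW}, which is an event of probability zero. Lyu et al.\ \cite[Appendix I]{Lyu} describe how a flow that reaches a ridge of the loss can branch, and they make non-branching an assumption. Wang and Ma \cite{WM} adopt a convention to determine the flow near edges. To our knowledge it has not been decided when the flow is unique from almost every initial point, or whether SGD has a single infinite-width limit on finite data.

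One expects a random trajectory to avoid repelling edges. However, an attracting edge collects an open set of initial conditions. Such an edge acts as a constraint that removes the normal displacement between trajectories and preserves contraction estimates. This fact is classical \cite{Filippov}, and it is used for piecewise linear learning in \cite{LGS}. Now $\dot w$ in (\ref{eq:flow}) is proportional to $a$. When $a$ changes sign, the edge becomes repelling, with the collected trajectories still on it.

\begin{example}
Take one neuron and two unit inputs with labels $+1$ and $x_1\cdot x_2=-\gamma\in(-1,0)$. For $z_2>0$,
\[
\dot a=r_1\sigma(z_1)+r_2z_2>0,\qquad \dot z_1=a\,(r_1s_1-\gamma r_2).
\]
While $a$ is small we have $r_1,r_2\approx1$. For $a<0$ the edge $z_1=0$ attracts from both sides, so an open set of trajectories arrives at $a=z_1=0$. From there, both $s_1=0$ and $s_1=1$ give solutions.

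With $s_1=0$ the value $z_1$ decreases forever, and $L\ge2\log2$. With $s_1=1$ both inputs stay active, because at $z_i=0$ the residual $r_i=1$ is the larger one and $\dot z_i>0$. Then $\dot L\le-(1-\gamma)a^2|r|^2$ with $a$ increasing, so $L\to0$. The same initial point thus leads both to a fit of the data and to a failure.
\end{example}

Points of this kind are called two-fold singularities in non-smooth dynamics, where they are known to destroy determinism \cite{Filippov,Jeffrey}. Small perturbations can select among the branches \cite{BB}, with probabilities that depend on the type of perturbation \cite{Simpson}. Our contribution is to determine when ReLU training meets such points and to bound the selection made by SGD.

Section \ref{sec:flow} characterizes almost sure uniqueness in Theorem \ref{th:flow}. Section \ref{sec:sgd} shows in Theorem \ref{th:random} that SGD remains random at step size zero, and in Theorem \ref{th:batch} that its infinite-width limit depends on the batch size. Each result is stated after its proof.

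\section{Continuous-time learning at an edge}\label{sec:flow}

We begin with a bound that is used throughout. Equation (\ref{eq:flow}) gives $|\dot\theta_j|\le C|\theta_j|$, where $C$ depends only on the data. Hence for $t\le\tau\le1$
\begin{equation}
|\theta_j(t)-\theta_j(0)|\le C\tau|\theta_j(0)|,\qquad
|r(t)-r(0)|\le \frac{C\tau}{m}\sum_j|\theta_j(0)|^2 .
\label{eq:apriori}
\end{equation}
Under Gaussian initialization, Bernstein's inequality shows that the event
\begin{equation}
\mathcal G=\Bigl\{\max_i|f(x_i)|\le\tau\ \text{ and }\ \frac1m\sum_j|\theta_j|^2\le d+2\ \text{ at time }0\Bigr\}
\label{eq:good}
\end{equation}
has probability at least $1-Ce^{-cm}$, where $c>0$ may depend on $\tau$. On $\mathcal G$ we have $r=y+O(\tau)$ throughout $[0,\tau]$.

\begin{definition}
Let $0<y_lr^*_l<2$ for all $l$. A \emph{fork at $r^*$} is an index $i$ and a vector $w^*$ with $w^*\cdot x_i=0$ and $w^*\cdot x_l\ne0$ for $l\ne i$, such that with $S=\{l:w^*\cdot x_l>0\}$ the numbers
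\[
\alpha=-y_i\sum_{l\in S}r^*_lG_{il},\qquad
\beta=|r_i^*|G_{ii}-\alpha,\qquad
h=y_i\sum_{l\in S}r^*_l\,w^*\cdot x_l
\]
are all positive.
\end{definition}

\paragraph{Branching at a fork.}
Negating all labels and output weights if necessary, we may assume $y_i=1$. Write $z=z_i$ and $\mu=\min(\alpha,\beta)/2$. There are a neighbourhood $U$ of $(0,w^*)$ and an $\varepsilon>0$ such that, for $(a,w)\in U$ and $|r-r^*|\le\varepsilon$,
\begin{equation}
\frac h2\le\dot a\le2h,\qquad \dot z=av,\qquad
v\ge\mu\ \text{ if } s_i=1,\qquad v\le-\mu\ \text{ if } s_i=0 .
\label{eq:local}
\end{equation}
Consider the nonempty open set of neurons
\[
\mathcal B_\tau=\Bigl\{(a,w):\ |w-w^*|<\tau,\ \ -\frac{h\tau}4<a<-\frac{h\tau}8,\ \ |z|<\frac{\mu a^2}{4h}\Bigr\}.
\]
Suppose that
\begin{equation}
|r(0)-r^*|\le\varepsilon/2,\qquad \frac1m\sum_j|\theta_j(0)|^2\le R.
\label{eq:start}
\end{equation}
If $\tau$ is small in terms of $R$ and the fork, then (\ref{eq:apriori}) shows that (\ref{eq:local}) holds on $[0,\tau]$ for every neuron starting in $\mathcal B_\tau$. Such a neuron reaches $a=0$ at a time $t_*\le\tau/2$. Before that time, $|z|$ decreases at rate at least $\mu|a|$ whenever $z\ne0$. Since $\int_0^{t_*}|a|\,dt\ge a(0)^2/(4h)$, it follows that $z(t_*)=0$.

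Let $J$ be the set of neurons starting in $\mathcal B_\tau$, and choose any $e\in\{0,1\}^J$. Define a locally Lipschitz loss $L_e$ by replacing, for each $j\in J$, the term $a_j\sigma(w_j\cdot x_i)$ of $f(x_i)$ with
\[
\min(a_j,0)\,\sigma(w_j\cdot x_i)+\max(a_j,0)\,e_j\,w_j\cdot x_i .
\]
Take any gradient flow of $L_e$ from the same initial point. The bounds (\ref{eq:apriori}) and (\ref{eq:local}) still hold, for $U$ small, because the modified term contributes at most $2|z|$ to $\dot a$. The only change is that $s_i=e_j$ while $a_j>0$.

Each neuron $j\in J$ therefore arrives at $a=z=0$. It then moves to $z>0$ if $e_j=1$ and to $z<0$ if $e_j=0$, with $|z(\tau)|\ge\mu h\tau^2/16$. Except at the finitely many times when one of these $a_j$ vanishes, $L_e$ and $L$ agree in a neighbourhood of $\theta(t)$. So the curve is a gradient flow of $L$. We have proved the following.

\begin{lemma}\label{lem:branch}
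Given a fork at $r^*$ and a number $R$, let $\tau$ be sufficiently small. An initial point that satisfies (\ref{eq:start}) and has $q$ neurons in $\mathcal B_\tau$ has at least $2^q$ gradient flows on $[0,\tau]$.
\end{lemma}

\paragraph{Data that are not orthogonally separable.}
Let $n,m\ge3$, let the inputs be linearly independent, and suppose that $y_iy_lG_{il}<0$ for some pair. By linear independence, the values $w^*\cdot x_1,\dots,w^*\cdot x_n$ can be chosen freely. We obtain a fork as follows.
\begin{itemize}
\item If $y_i=y_l$, take $S=\{l\}$ and $|r^*_l|\ll|r^*_i|$.
\item If $y_i\ne y_l$, pick a third index $q$ and name the pair so that $y_q=y_i$. Take $S=\{l,q\}$ and $|r^*_q|\ll|r^*_l|\ll|r^*_i|$, which gives $\alpha,\beta>0$. A large value of $w^*\cdot x_q$ then gives $h>0$.
\end{itemize}
The two neurons $(1,v)$ and $(-1,-v)$ produce the output $v\cdot x/m$, so a suitable $v$ realizes the residuals $r^*$. Put a third neuron in $\mathcal B_\tau$ and all others at $0$. For small $\tau$, condition (\ref{eq:start}) holds on a neighbourhood of this point, with $R$ independent of $\tau$. Lemma \ref{lem:branch} gives an open set of initial points with several flows.

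\paragraph{Orthogonally separable data.}
Now let the inputs be linearly independent with $y_iy_lG_{il}>0$ for all $i,l$. We show that (\ref{eq:flow}) has a unique solution for almost every initial point. We use induction on the number of neurons, holding the prefactor $1/m$ fixed. The case of no neurons is trivial. Every neuron satisfies
\begin{equation}
y_i\dot z_i=a\sum_l|r_l|\,s_l\,|G_{il}| .
\label{eq:monotone}
\end{equation}
The edges divide parameter space into finitely many open cells, and in each cell (\ref{eq:flow}) is an analytic differential equation. A solution starting in a cell is unique until it meets an edge. There are three possibilities at that point.
\begin{itemize}
\item \emph{Degenerate point.} Two edges are met at once, or the neuron on the edge has $a=0$. These points lie in finitely many subspaces of codimension two.
\item \emph{Crossing.} The point is not degenerate, and the neuron on the edge $z_i=0$ has another active input. By (\ref{eq:monotone}), $\dot z_i$ has a fixed sign and is bounded away from zero for all $s_i\in[0,1]$. The continuation is unique and enters the next cell transversally.
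\item \emph{Stop.} The point is not degenerate, and the neuron has no other active input. It arrived from $z_i>0$, so $ay_i<0$. Locally $\dot z_i\le0$, hence $z_i\le0$ and $\dot a=0$. Moreover $\dot z_i=0$ almost everywhere, both on $\{z_i<0\}$ and on $\{z_i=0\}$. Thus $s_i=0$ and the neuron is at rest. This persists forever, since $r_i$ keeps its sign. The remaining neurons solve (\ref{eq:flow}) with one neuron fewer.
\end{itemize}
Call a point of an edge \emph{bad} if it is degenerate, or if it is a stop from which the remaining neurons have several solutions. By induction and Fubini's theorem, the bad points form a null subset of each edge.

Let $E_q$ be the set of points in cells whose solution reaches a bad point after exactly $q$ crossings. Flowing a null subset of an edge backward by the smooth flow of a cell gives a null subset of parameter space. Hence $E_0$ is null. Suppose $E_q$ is null. Near a crossing, the map from (edge point, elapsed time) to the state is a local diffeomorphism. By Fubini's theorem, the crossings that lead into $E_q$ form a null subset of the edges. Hence $E_{q+1}$ is null.

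It remains to exclude infinitely many crossings that accumulate at a finite time $T$. Suppose this happens, and let $J$ be the set of neurons that cross infinitely often. The other neurons have fixed activation patterns near $T$. Each $a_j$ with $j\in J$ takes both signs arbitrarily close to $T$, since otherwise (\ref{eq:monotone}) makes all its $z_i$ monotone.

Let $\bar\theta$ solve the analytic system in which those patterns are fixed and $w_j$ is frozen at $w_j(T)$ for $j\in J$, with $\bar\theta(T)=\theta(T)$. Put $A(t)=\max_{j\in J}\max_{[t,T]}|a_j|$. On $[t,T]$ we have $|w_j-w_j(T)|\le C(T-t)A(t)$ for $j\in J$. The equations for all other coordinates are locally Lipschitz, including in these $w_j$. Gronwall's inequality gives
\[
\max_{j\in J}\max_{[t,T]}|a_j-\bar a_j|\le C(T-t)^2A(t).
\]
If all $\bar a_j$ with $j\in J$ vanish identically, then $A(t)=0$ near $T$, a contradiction. Otherwise choose $j\in J$ for which $\bar a_j$ has the smallest order of vanishing $q$ at $T$. Then $A(t)=O((T-t)^q)$, and $a_j(t)=c\,(T-t)^q(1+o(1))$ with $c\ne0$. So $a_j$ has a fixed sign near $T$, again a contradiction.

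This proves part (a) of the next theorem. Part (b) follows from Lemma \ref{lem:branch} and (\ref{eq:good}), because the number of neurons in $\mathcal B_\tau$ is binomial with a positive parameter independent of $m$.

\begin{theorem}\label{th:flow}
(a) Let $n,m\ge3$, and let the inputs be linearly independent and pairwise non-orthogonal. The gradient flow on $[0,\infty)$ is unique for Lebesgue almost every initial point if and only if
\begin{equation}
y_iy_l\,x_i\cdot x_l>0\qquad\text{for all } i,l.
\label{eq:os}
\end{equation}
If (\ref{eq:os}) fails, uniqueness fails on a nonempty open set.

(b) Consider any data with a fork at $r^*=y$. For every $\tau>0$ there are $c,C>0$ such that, for every $m$, a Gaussian initialization has at least $2^{cm}$ gradient flows on $[0,\tau]$ with probability at least $1-Ce^{-cm}$.
\end{theorem}

For pairwise non-orthogonal inputs, (\ref{eq:os}) is the orthogonal separability of Phuong and Lampert \cite{PL}. They introduced it as a sufficient condition for identifying the implicit bias of training.

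\begin{example}
For linearly independent inputs, a fork at $r^*=y$ exists in each of the following cases.
\begin{itemize}
\item Two inputs with the same label form an obtuse angle. Let $x_i$ be the longer one and let $S$ consist of the other. Then $h>0$, and $0<\alpha<G_{ii}$ by the Cauchy--Schwarz inequality.
\item All inner products are positive, as is usual for raw images. Let $x_i$ be a longest input and $x_q$ another input with the same label. Assume that the sum of $G_{il}$ over the opposite class exceeds $G_{iq}$. Start with $S=\{q\}$ and add inputs of the opposite class until $\alpha>0$. Each addition raises $\alpha$ by less than $G_{ii}$, so $\beta>0$. A large value of $w^*\cdot x_q$ gives $h>0$.
\end{itemize}
\end{example}

\section{Discrete stochastic learning}\label{sec:sgd}

At step $k$, SGD with batch size $B$ draws $B$ indices independently and uniformly. Let $\omega_i^k$ be $n/B$ times the number of draws of index $i$, so that $\E\,\omega_i^k=1$. Every neuron is updated by
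\begin{equation}
a\leftarrow a+\eta\sum_i\omega_i^kr_i\,\sigma(z_i),\qquad
w\leftarrow w+\eta\,a\sum_i\omega_i^kr_i\,{\bf 1}\{z_i>0\}\,x_i ,
\label{eq:sgd}
\end{equation}
with both right-hand sides evaluated before the step. Step $k$ corresponds to time $k\eta$, and we interpolate the weights linearly. Since $\omega_i^k\le n$, the bounds (\ref{eq:apriori}) remain valid.

Let the inputs be linearly independent, with $y_1=y_2=1$, $G_{12}=-\gamma<0$ and
\[
\delta=G_{11}/\gamma-1>0 .
\]
Any obtuse pair with a common label has this form after renumbering and a change of sign. For a neuron write $u=z_2(0)$, and consider the nonempty open cone of initial values
\[
\mathcal D=\Bigl\{u>0,\ \ -\frac{\tau u}4<a<-\frac{\tau u}8,\ \ -\frac{\gamma a^2}{8u}<z_1<0,\ \ -2u<z_l<-u\ \text{ for } l\ge3\Bigr\}.
\]
Condition on an initialization in $\mathcal G$ with this neuron in $\mathcal D$. Up to time $\tau$ the vector $(a,z_1,\dots,z_n)$ is $O(u)$. Hence $a=O(\tau u)$ and each $z_l$ moves by $O(\tau^2u)$. For small $\tau$, input $2$ stays active and the inputs $l\ge3$ stay inactive. In the variables $b=a/(u\eta)$ and $\zeta=z_1/(\gamma u\eta^2)$ the step size disappears from (\ref{eq:sgd}):
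\begin{equation}
\begin{gathered}
b_{k+1}=b_k+H_k,\qquad \zeta_{k+1}=\zeta_k+b_kX_k,\qquad H_k\ge0,\qquad |H_k-\omega_2^k|\le\rho,\\
|X_k-\delta-\xi_k|\le\rho\ \text{ if }\zeta_k>0,\qquad
-2H_k\le X_k\le-H_k/2\ \text{ if }\zeta_k\le0 .
\end{gathered}
\label{eq:rec}
\end{equation}
Here $\xi_k=(1+\delta)\omega_1^k-\omega_2^k-\delta$ is centred, and $\rho=O(\tau)$ accounts for all influence of the other neurons. The initial values satisfy $b_0<-\tau/(8\eta)$ and
\begin{equation}
-b_0^2/8\le\zeta_0\le0 .
\label{eq:init}
\end{equation}
After time $\tau$ we continue the recursion with $\rho=0$, taking $X_k=-H_k$ when $\zeta_k\le0$.

We now study any adapted process satisfying (\ref{eq:rec}). Let $\kappa$ be the first step with $b_\kappa\ge0$, and define the events
\[
\On=\{\zeta_k>0\text{ for all }k\ge\kappa\},\qquad
\Off_N=\{\zeta_k\le0\text{ for some }k\in[\kappa,\kappa+N]\}.
\]
Once $\zeta_k\le0$ with $k\ge\kappa$, the variable $\zeta$ never increases again.

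Until Lemma \ref{lem:select}, the constants $c,C$ depend only on $n$ and $\max(1,\delta)$. Assume $\rho\le\min(1,\delta)/2$. Then $H_k,|X_k|\le C$, the conditional mean of $H_k$ is at least $1/2$, and $X_k\ge\delta/2+\xi_k$ when $\zeta_k>0$. Also $c/B\le\E\,\xi_k^2\le C/B$.

\paragraph{Inactive runs are short.}
If $\zeta_s,\dots,\zeta_t\le0$ and $b_t\le0$, then
\begin{equation}
\zeta_t-\zeta_s\ \ge\ \frac12\sum_{k=s}^{t-1}|b_k|H_k\ \ge\ \frac{b_s^2-b_t^2}4 .
\label{eq:rise}
\end{equation}
Under (\ref{eq:init}) with $b_0$ sufficiently negative, $\zeta$ therefore becomes positive while $b\le b_0/2$. If the run follows a positive value $\zeta_{s-1}$, then $\zeta_s\ge-C(|b_s|+1)$. Combining this with (\ref{eq:rise}) and $b_s^2-b_t^2\ge|b_s|(b_t-b_s)$ gives
\begin{equation}
b_t-b_s\le C,\qquad \zeta_t\ge-C(|b_t|+1).
\label{eq:short}
\end{equation}

\paragraph{The height at the sign change.}
Let $N=\lceil C_1/\delta^2\rceil$ with a large constant $C_1$. Suppose $\zeta_0\le0$ and $b_0<-N$. Let $T$ be the first step with $b_T\ge-N$, so that $N/2\le|b_T|\le N$. The martingale $M_t=\sum_{k<\min(t,T)}\xi_k/b_k$ has variance at most
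\[
C\,\E\sum_{k<T}b_k^{-2}\ \le\ 2C\,\E\sum_{k<T}H_kb_k^{-2}\ \le\ 2C\int_{N/2}^\infty\frac{dx}{x^2}=\frac{4C}N .
\]
Put $M^*=\sup_t|M_t|$. If $\zeta_T>0$, let $s$ be the first step of the positive run that contains $T$. Then $\zeta_s\le C|b_s|\le Cb_s^2/N$. Since $b_k^2$ is non-increasing, summation by parts gives $|\sum_{k=s}^{T-1}b_k\xi_k|\le2b_s^2M^*$. Since $H_k\le C$, we also have $\sum_{k=s}^{T-1}|b_k|\ge c(b_s^2-b_T^2)$. Hence
\[
\zeta_T\le\bigl(C/N+2M^*-c\delta\bigr)b_s^2+c\delta\,b_T^2 .
\]
For $C_1$ large, Doob's inequality makes the bracket negative with probability at least $1/2$. On that event $\zeta_T\le c\delta N^2\le CN^{3/2}$.

The expected value of $\kappa-T$, given the past at $T$, is at most $CN$. So the martingale $\sum b_k\xi_k$ over $T\le k<\kappa$ has variance at most $CN^3$. With conditional probability at least $1/2$ its absolute value stays below $CN^{3/2}$. A positive run that begins after $T$ begins at height at most $CN$, and its drift is downward. Therefore
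\begin{equation}
\Prob\bigl(\zeta_\kappa\le CN^{3/2}\bigr)\ge1/4 .
\label{eq:height}
\end{equation}

\paragraph{Escape on the active side.}
For $K\ge1$ consider the martingale $M'_t=\sum_{\kappa\le k<t}b_k\xi_k/(b_k+K)^2$. Comparison with an integral, as above, bounds its variance by $C/(BK)$. As long as $\zeta_\kappa,\dots,\zeta_{t-1}>0$, summation by parts gives
\[
\zeta_t-\zeta_\kappa\ \ge\ \frac\delta2\sum_{k=\kappa}^{t-1}b_k-2(b_t+K)^2\sup|M'|
\ \ge\ \delta(cb_t^2-C)-4(b_t^2+K^2)\sup|M'| .
\]
If $\sup|M'|\le c\delta/4$, the right-hand side is at least $-C_2\delta K^2$ for a constant $C_2$. Doob's inequality yields
\begin{equation}
\Prob(\On\mid\text{past at }\kappa)\ \ge\ 1-\frac{C}{KB\delta^2}\qquad\text{whenever }\zeta_\kappa>C_2\delta K^2 .
\label{eq:escape}
\end{equation}

\paragraph{Both branches occur.}
Assume (\ref{eq:init}) with $b_0$ sufficiently negative. A batch consists only of index $2$ with probability $n^{-B}$. For such a batch, $H_k\ge1$ and $X_k\le-1/2$ on both sides of the edge.

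If $N'$ such batches follow step $\kappa$, they lower $\zeta$ by at least $N'(N'-1)/4$. For $N'$ large, (\ref{eq:height}) gives $\Prob(\Off_{N'})\ge n^{-BN'}/4$.

For the other branch, choose $K$ so that the bound in (\ref{eq:escape}) is at least $1/2$. At the first step with $b\ge-N''$, where $N''\le|b_0|/2$, equation (\ref{eq:short}) gives $\zeta\ge-CN''$. If the next $N''$ batches consist only of index $2$, then $\kappa$ is reached during them and $\zeta_\kappa\ge c(N'')^2-CN''$. For $N''$ large this exceeds $C_2\delta K^2$. Hence $\Prob(\zeta_\kappa>C_2\delta K^2)\ge n^{-BN''}$, and $\Prob(\On)\ge n^{-BN''}/2$.

\paragraph{Batch size one.}
Let $B=1$, let $\delta$ be small, and let $\rho\le1/N$ with $N=\lceil C_1/\delta^2\rceil$. Condition on the past at $\kappa$, within the event in (\ref{eq:height}). The drift during the next $N$ steps is at most $C\delta N^2\le CN^{3/2}$. If $\Off_N$ fails, then
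\[
0<\zeta_{\kappa+N}\le C_3N^{3/2}+\sum_{j<N}b_{\kappa+j}\,\xi_{\kappa+j}.
\]
We have $\E(b_{\kappa+j}-j)^2\le CN$. Replacing $b_{\kappa+j}$ by $j$ therefore changes the sum by a martingale of variance at most $CN^2$, which exceeds $N^{3/2}$ with probability at most $C/N$. The sum $\sum_{j<N}j\,\xi_{\kappa+j}$ has independent terms of size $O(N)$ and variance of order $N^3$. By the Berry--Esseen theorem, for large $N$ it lies below $-(C_3+1)N^{3/2}$ with probability at least $c$. Thus, for all small $\delta$, the probability of $\Off_N$ has a positive lower bound that depends only on $n$.

\paragraph{Large batches.}
Let $1\le B\delta^2\le4$ and $\rho\le\delta^2$. Here $N$ denotes a new large constant, and the $O(\cdot)$ terms refer to $B\to\infty$ with $N$ fixed. Fix $\varepsilon>0$. By (\ref{eq:escape}) there is an $R$, independent of $B$ and $N$, such that $\zeta_\kappa>R\delta$ implies $\On$ with conditional probability at least $1-\varepsilon/4$.

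Suppose that $\zeta$ is positive at some step with $b\le-2N$. By (\ref{eq:short}) it is also positive at some step with $b\in[-2N,-N]$. Let $s$ be the first such step, and condition on the past at $s$. Put $q=\lfloor|b_s|\rfloor-1$, so that $b_s+q\in(-2,-1]$.

By Chebyshev's inequality, with probability $1-O(\delta^{1/2})$ we have $|\omega_1^k-1|,|\omega_2^k-1|\le\delta^{3/4}$ during the next $2N+3$ steps. On this event $b_{s+j}=b_s+j+O(\delta^{3/4})$ and $s+q<\kappa\le s+q+3$. Moreover $X_k=O(\delta^{3/4})$ when $\zeta_k>0$, and $X_k\le-1/3$ otherwise. With a constant $R'>R$ there are three cases.
\begin{itemize}
\item $\zeta_{s+j}\le0$ for some $j\le q$. The first such value is $O(\delta^{3/4})$, so the next one is at least $1/4$. Then $\zeta_\kappa\ge1/5>R\delta$.
\item $\zeta$ stays positive up to step $s+q$, and $\zeta_{s+q}\le R'\delta$. In this case
\[
\zeta_{s+q}=\zeta_s+\sum_{j<q}(b_s+j)(\delta+\xi_{s+j})+O(\delta^{3/2}).
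\]
Given the later batches, this confines $\xi_s$ to an interval of length $2R'\delta/N$. The variable $\xi_s$ is an average of $B$ independent bounded terms, with standard deviation of order $\delta$. By the Berry--Esseen theorem, this case has probability at most $CR'/N+C\delta$.
\item $\zeta_{s+q}>R'\delta$. Each of the at most three remaining steps lowers $\zeta$ by at most $3(2\delta+|\xi_k|)$, which has mean at most $C\delta$. By Markov's inequality, $\zeta_\kappa>R\delta$ except with probability $C/(R'-R)$.
\end{itemize}
Choose $R'$, then $N$, then $B$ large. The probability that $\On$ fails is then at most $\varepsilon$. The last three paragraphs give the following lemma.

\begin{lemma}\label{lem:select}
Consider the recursion (\ref{eq:rec}).

(a) For all $n,B,\delta$ there are $p,N>0$ with $\Prob(\On)\ge p$ and $\Prob(\Off_N)\ge p$, provided that (\ref{eq:init}) holds, $\rho$ is sufficiently small and $b_0$ is sufficiently negative.

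(b) For $B=1$ and all sufficiently small $\delta$, the bound on $\Prob(\Off_N)$ in (a) holds with $p$ depending only on $n$.

(c) For all $n$ and $\varepsilon>0$ there are $N,B_0$ such that, if $B\ge B_0$, $1\le B\delta^2\le4$ and $\rho\le\delta^2$, then for all initial values
\[
\Prob\bigl(\zeta_k>0\text{ for some }k\text{ with }b_k\le-2N,\text{ and }\On\text{ fails}\bigr)\le\varepsilon .
\]
\end{lemma}

\paragraph{Two runs from one initialization.}
Choose $\tau$ so small that $\rho\le1/4$ and Lemma \ref{lem:select}(a) applies for all small $\eta$. Condition on an initialization in $\mathcal G$ with neuron $1$ in $\mathcal D$. At step $k=\lfloor\tau/\eta\rfloor$, the law of large numbers for $\omega_2$ gives $b_k\ge\tau/(4\eta)$ with probability tending to one as $\eta\to0$, uniformly in $m$. On $\On$ we then have $z_1>0$. On $\Off_N$ we have $\zeta_k\le-cb_k^2$, and so $z_1\le-c\tau^2u$.

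Two runs with independent batches realize these two outcomes with probability at least $p^2/2$. Their expected distance in neuron $1$ is therefore at least $c\,p^2\tau^2\,\E[u\,{\bf 1}_{\mathcal D}{\bf 1}_{\mathcal G}]$. The last expectation is positive for every $m$, since $\mathcal D$ is an open cone and $\mathcal G$ contains a neighbourhood of the origin. As $m\to\infty$ it tends to $\E[u\,{\bf 1}_{\mathcal D}]>0$. Exchangeability of the neurons now gives the next result.

\begin{theorem}\label{th:random}
Let the inputs be linearly independent, and let two inputs with the same label have negative inner product. For every batch size $B$ and every sufficiently small $\tau>0$ there are $c,\eta_0>0$ with the following property. For all widths $m\ge1$ and all step sizes $\eta\le\eta_0$, two runs $\theta,\theta'$ of SGD with the same Gaussian initialization and independent batches satisfy, at step $\lfloor\tau/\eta\rfloor$,
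\[
\E\ \frac1m\sum_{j=1}^m|\theta_j-\theta_j'|\ \ge\ c .
\]
In particular, SGD does not converge in probability to any function of its initialization as $\eta\to0$.
\end{theorem}

\paragraph{Infinite width.}
We finally show that the choice of branch affects the output of the network. Let $n=2$, $d\ge2$ and $y_1=y_2=1$. For a large $B$, consider the nonempty open set of inputs with
\begin{equation}
\gamma=-G_{12}\in(\tfrac12,1),\qquad B^{-1/2}<G_{ii}/\gamma-1<2B^{-1/2}\quad\text{for } i=1,2 .
\label{eq:data}
\end{equation}
Lemma \ref{lem:select} applies to both edges. From here on, $c$ and $C$ are absolute constants, and $\tau$ is sufficiently small in terms of $B$ and the data. The \emph{learning curve} is $F(t)=(f(x_1),f(x_2))$ for $t\in[0,\tau]$.

For either batch size, $1$ or $B$, take a sequence with $m\to\infty$ and $\eta\to0$. By (\ref{eq:apriori}), applied on subintervals, the curve $F$ and the path of neuron $1$ are Lipschitz with tight constants. Along a subsequence they converge in law to a pair $(F,\theta)$. We include the indicators of the events of Lemma \ref{lem:select} in this limit and use Skorokhod's representation to make the convergence almost sure. Put $\psi(\theta)=a\,(\sigma(z_1)+\sigma(z_2))$. The limit has three properties.
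\begin{itemize}
\item[(i)] $\theta(0)$ is standard normal and independent of $F$. Indeed, for bounded continuous $g$ and $\phi$, exchangeability gives $\E[g(F)\phi(\theta_1(0))]=\E[g(F)\frac1m\sum_j\phi(\theta_j(0))]$, and the average converges to $\E\phi$.
\item[(ii)] $\theta$ solves (\ref{eq:flow}) with the residuals determined by $F$, and these equal $1+O(\tau)$. The sampling noise in (\ref{eq:sgd}) sums to a martingale of variance $O(\eta)$. The right-hand side of (\ref{eq:flow}) has a closed graph and compact convex values, so uniform limits are solutions \cite[Section 1.4]{AC}.
\item[(iii)] $\E\,\psi(\theta(\tau))=\E[F_1(\tau)+F_2(\tau)]$. This holds before the limit by exchangeability, and (\ref{eq:apriori}) gives uniform integrability.
\end{itemize}

\paragraph{The path is determined until it forks.}
Fix $F$. The function $w\mapsto\sum_ir_i\sigma(w\cdot x_i)$ is convex, and $\dot w=ag$ for one of its subgradients $g$. Two solutions with $a,a'\le0$ therefore satisfy
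\[
(w-w')\cdot(\dot w-\dot w')=a\,(w-w')\cdot(g-g')+(a-a')\,g'\cdot(w-w')\le C|\theta-\theta'|^2 .
\]
Also $|\dot a-\dot a'|\le C|w-w'|$. By Gronwall's inequality, $F$ and $\theta(0)$ determine the path up to the first time $t_*$ with $a\ge0$.

After $t_*$ we have $a\ge0$. If $z_1,z_2\ne0$ at $t_*$, neither moves towards zero, because $G_{ii}r_i>\gamma r_l$ for $l\ne i$. The path then remains determined. If $a=0$ and $z_1,z_2\le0$ at $t_*$, Gronwall's inequality for $|a|+\sigma(z_1)+\sigma(z_2)$ shows that the neuron stays at rest. Almost surely the only other case with $t_*<\tau$ is that $a(t_*)=0$, one $z_i$ vanishes and the other is positive. We then say that the path \emph{forks}.

For a forking path, let $\psi^\circ$ be the value of $\psi$ at time $\tau$ that results from freezing $w$ at $t_*$ and letting only $a$ evolve. For other paths put $\psi^\circ=\psi(\theta(\tau))$. In both cases $\psi^\circ$ is determined by $F$ and $\theta(0)$. Define
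\[
\Delta=\psi(\theta(\tau))-\psi^\circ .
\]

\paragraph{The effect of one fork.}
Consider a fork with $z_1(t_*)=0$; the other edge is symmetric. Put $u=z_2(0)$. The linear growth bound for $(a,z_1,z_2)$, applied from $t_*$ in both time directions, gives $|a|\le C\tau u$ and $|z_1|,|z_2-u|\le C\tau^2u$ on $[0,\tau]$. In particular, the initial point lies in an open cone
\[
\mathcal C=\{u>0,\ \ -C\tau u<a<0,\ \ |z_1|<C\tau^2u\}.
\]
The reduction to (\ref{eq:rec}) is valid for initial points in $\mathcal C$ as well.

After $t_*$ we have $u/2\le\dot a\le2u$. Put $v=z_2-z_2(t_*)$. By (\ref{eq:flow}) and (\ref{eq:data}),
\[
0\le\frac{d}{dt}\sigma(z_1)\le CB^{-1/2}a,\qquad 0\le\dot v=a\,(G_{22}r_2-\gamma s_1r_1)\le Ca ,
\]
and
\[
\Delta=a(\tau)\bigl(\sigma(z_1(\tau))+v(\tau)\bigr)+z_2(t_*)\int_{t_*}^\tau\bigl(r_1\sigma(z_1)+r_2v\bigr)\,dt .
\]
If $z_1\ge0$ on $[t_*,\tau]$, then $s_1r_1G_{11}\ge\gamma r_2$ almost everywhere, so $\dot v\le CB^{-1/2}a$. If $z_1<0$ on $(t_*,\tau]$, then $\dot v\ge a/3$. Hence
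\begin{equation}
\begin{aligned}
0\le\Delta&\le C\tau^3u^2 &&\text{for every forking path},\\
\Delta&\le CB^{-1/2}\tau^3u^2 &&\text{if } z_1\ge0\text{ on }[t_*,\tau],\\
\Delta&\ge c\,\tau^3u^2 &&\text{if } t_*\le\tau/2\text{ and } z_1<0\text{ on }(t_*,\tau].
\end{aligned}
\label{eq:delta}
\end{equation}

\paragraph{Averaging over neurons.}
In the coordinates $(a/u,z_1/u)$, the Gaussian measure on $\{u>0\}$ weighted by $u^2$ has a continuous positive density. In these coordinates $\mathcal C$ and $\mathcal D$ shrink to the origin as $\tau\to0$, and their areas lie between $c\tau^3$ and $C\tau^3$. So for small $\tau$
\begin{equation}
\E[u^2{\bf 1}_{\mathcal C}]\le C\,\E[u^2{\bf 1}_{\mathcal D}].
\label{eq:mass}
\end{equation}
Let $W>0$ be the sum of $\E[u^2{\bf 1}_{\mathcal D}]$ and the corresponding quantity for the other edge.

First take batch size $1$. A limit path from $\mathcal D$ has $t_*\le\tau/2$. While $z_1<0$ it satisfies $dz_1/da=-\gamma a/z_2$, so it reaches the attracting edge before $t_*$ and forks. On $\Off_N$, input $1$ is inactive at all steps with $a>CN\eta u$. The limit then has $s_1=0$ and $z_1<0$ on $(t_*,\tau]$. Lemma \ref{lem:select}(b) and (\ref{eq:delta}) give
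\begin{equation}
\E\Delta\ge c\,\tau^3W .
\label{eq:small}
\end{equation}

Now take batch size $B$, and a limit path that forks at $z_1=0$ and later has $z_1<0$. Then $\On$ fails for all sufficiently close discrete paths. Suppose that infinitely many of them have $\zeta_k\le0$ at every step with $b_k\le-2N$. The limit then solves (\ref{eq:flow}) with $s_1=0$ and $\sigma(z_1)=0$ up to $t_*$, and has $z_1(t_*)=0$. The right-hand sides of these equations do not involve $z_1$. Given $F$, $a(0)$ and $z_2(0)$, at most one value of $z_1(0)$ is possible, so by (i) this has probability zero. In all other cases the event of Lemma \ref{lem:select}(c) occurs eventually. Together with (\ref{eq:delta}) and (\ref{eq:mass}), this gives
\begin{equation}
\E\Delta\le C\bigl(\varepsilon+B^{-1/2}\bigr)\tau^3W .
\label{eq:large}
\end{equation}

Choose $\varepsilon$ small and then $B$ large, so that (\ref{eq:small}) and (\ref{eq:large}) are incompatible. Suppose the limits of $F$ for the two batch sizes had the same law. By (i) we could couple them to share $F$ and $\theta(0)$, and hence $\psi^\circ$. By (iii) they would also have the same $\E\,\psi(\theta(\tau))$. They would thus have the same $\E\Delta$, a contradiction.

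No subsequential limit law for batch size $1$ therefore equals one for batch size $B$. If the expected distance between coupled learning curves tended to zero along some sequence, tightness would produce such a common limit. This proves the last theorem.

\begin{theorem}\label{th:batch}
Let $B$ be sufficiently large, let the two inputs satisfy (\ref{eq:data}) with labels $+1$, and let $\tau>0$ be sufficiently small. There are $c_0,\eta_0,m_0>0$ with the following property. Let $F^{(1)}$ and $F^{(B)}$ be the learning curves of SGD from Gaussian initialization with batch sizes $1$ and $B$, any widths at least $m_0$, and any step sizes at most $\eta_0$. Under every coupling of the two runs,
\[
\E\max_{t\le\tau}\bigl|F^{(1)}(t)-F^{(B)}(t)\bigr|\ \ge\ c_0 .
\]
The two batch sizes thus have no common limit, deterministic or random, at infinite width and step size zero.
\end{theorem}

Theorem \ref{th:batch} holds for every order of the two limits. It shows that the regularity assumptions in mean-field limit theorems for SGD, such as \cite{MMN}, cannot be dropped for ReLU networks on finite data.

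\section{Summary}

Random initialization does not in general make the gradient flow of a ReLU network unique. An attracting edge collects an open set of neurons, and a sign change of the output weight releases them to either side.
\begin{itemize}
\item By Theorem \ref{th:flow}, for generic data with $3\le n\le d$ and width at least three, almost sure uniqueness is equivalent to orthogonal separability. When there is a fork at the initial residuals, a wide network has exponentially many flows with high probability.
\item By Theorem \ref{th:random}, the sampled batches decide the branch of a positive fraction of the neurons, however small the step size is.
\item By Theorem \ref{th:batch}, the branch probabilities can depend on the batch size, and this dependence remains in the outputs of an infinitely wide network.
\end{itemize}

Theorems \ref{th:random} and \ref{th:batch} concern a fixed time interval, and their constants are small. We have not determined how much of the difference persists to the end of training, or which branch full-batch gradient descent selects. The mechanism needs output weights that can change sign, so the non-uniqueness results do not cover frozen output weights or initializations with $|a_j|\ge|w_j|$.

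\end{document}
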